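# A short proof of the limit theorems for the power variation estimators of the drift in the fractional stochastic heat equation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mahdi Khalil and Tudor introduced four power variation estimators for the drift of the fractional stochastic heat equation. They showed that these are consistent and asymptotically normal, with rate $n^{-1/2}$ in the Wasserstein distance. We give one short proof for all four, based on a bound for the covariance matrix of the increments and on finite-dimensional Gaussian integration by parts. The order of the variation need not be an even integer. We also correct the limiting variances.

## 1 Introduction

This note concerns the estimation of $\theta>0$ from discrete observations of the solution to

$$
\frac{\partial u}{\partial t}(t,x)=-\theta(-\Delta)^{\alpha/2}u(t,x)+\dot W(t,x),\qquad u(0,x)=0,\qquad t\ge0,\ x\in\mathbb R^d. \tag{1}
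$$

Here $\alpha\in(1,2]$, and the Gaussian noise $W$ is white in time. In space it is either white or correlated by a Riesz kernel.

For $\alpha=2$, estimators built on power variations go back to Pospíšil and Tribe [16], and central limit theorems can be found in [1, 3, 4]. Mahdi Khalil and Tudor [11] treated the general equation (1), with a temporal and a spatial estimator for each type of noise. Later works such as [9, 15] turn to multiplicative noise. To our knowledge, the argument of [11] has remained the only proof of the Wasserstein bounds for these four estimators.

That argument has three layers.

1. The solution is written, in law, as a fractional Brownian motion (fBm) plus a smooth process. In time this uses the bifractional Brownian motion and its decomposition [8]. In space it uses the decompositions of [5, 10].
2. Perturbation lemmas from [10] remove the smooth part from the variations.
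3. The variation of the fBm is expanded in Hermite polynomials, and the multivariate Malliavin–Stein bounds of [12] are applied.

We use none of these steps, and work directly with the Gaussian vector of the observed increments. In all four cases its covariance matrix satisfies the same entrywise bound (Lemma 1). One covariance identity (Lemma 2) then yields the consistency, the limiting variance, the rate, and the fourth moment bound needed for the delta method. The delta method also needs negative moments of the variation. These are used implicitly in [11], and we obtain them from the arithmetic–geometric mean inequality. Apart from Gaussian integration by parts, the only result we quote is the classical bound for Stein's equation on the real line.

The Gaussian tools are not new. For the covariance identity, see [6]. Combining it with Stein's equation and the Poincaré inequality is Chatterjee's method [2], developed in [13]. Vidotto [17] reached the rate $n^{-1/2}$ for stationary sequences by estimating second derivatives entrywise, and Step 2 of our Proposition 2 is a finite-dimensional form of that idea; see also [14]. Those theorems on stationary sequences do not contain the result needed here, since the temporal increments are not stationary and the law of the spatial ones changes with $n$. For $\alpha=2$ and white noise, formula (7) and the limiting variance of the temporal variations appear in [1]. Negative moments of Gaussian quadratic forms are bounded through their eigenvalues in, for instance, [7].

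Section 2 describes the solution and the covariance of its increments. Section 3 treats their variations, and Section 4 the estimators.

The letter $C$ denotes a finite constant that may vary between occurrences but does not depend on $n$, on the indices $i,j,k$, or on the interpolation parameter $s$. We write $Z$ for a standard normal variable, $\|\cdot\|_p$ for the norm of $L^p(\Omega)$, and
$$d_W(F,G)=\sup\{|\mathbf Eh(F)-\mathbf Eh(G)| : h \text{ is 1-Lipschitz}\}.$$
The operator norm of a symmetric matrix $\Sigma$ is $\|\Sigma\|$; it is at most $\max_i\sum_j|\Sigma_{ij}|$.

## 2 The fractional heat equation with a white or white-colored noise

### 2.1 General properties of the solution

Fix $0\le\gamma<d$ and $\kappa>0$. The noise is specified by the isometry

$$
\mathbf E\Big(\int_0^\infty\!\!\int_{\mathbb R^d}g\,dW\Big)^2=\kappa\int_0^\infty\!\!\int_{\mathbb R^d}|\widehat g(r,\xi)|^2|\xi|^{-\gamma}\,d\xi\,dr,
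\qquad \widehat g(r,\xi)=\int_{\mathbb R^d} e^{-i\xi\cdot x}g(r,x)\,dx .
$$

The space-time white noise corresponds to $\gamma=0$ and $\kappa=(2\pi)^{-d}$. For $\gamma>0$ the spatial covariance is a multiple of the Riesz kernel $|x|^{\gamma-d}$, and $\kappa$ records its normalization. As in [11], we assume the existence condition

$$\beta:=d-\gamma<\alpha ,$$

which forces $d=1$ for the white noise.

The mild solution is $u(t,x)=\int_0^t\int G(\theta(t-r),x-y)\,W(dr,dy)$, where $\widehat G(t,\xi)=e^{-t|\xi|^\alpha}$. It is a centered Gaussian field, and the isometry gives

$$
\mathbf E\,u(t,x)u(t',x')=\kappa\int_0^{t\wedge t'}\!\!\int_{\mathbb R^d}\cos\big(\xi\cdot(x-x')\big)\,e^{-\theta(t+t'-2r)|\xi|^\alpha}|\xi|^{-\gamma}\,d\xi\,dr. \tag{2}
$$

### 2.2 The law of the increments

Fix $A_1<A_2$, and put $\delta=(A_2-A_1)/n$ and $z_i=A_1+i\delta$. We observe $Y(z_0),\dots,Y(z_n)$, where $Y$ is one of the two processes in the table below. The table also defines three constants $H$, $b$ and $a>0$.

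| | $Y(z)$ | $H$ | $b$ | $a^2$ |
|---|---|---|---|---|
| temporal case | $u(z,x)$ | $\dfrac{\alpha-\beta}{2\alpha}$ | $\dfrac{\alpha-\beta}{\beta}$ | $\dfrac{\kappa}{2H}\displaystyle\int_{\mathbb R^d} e^{-\lvert\xi\rvert^\alpha}\lvert\xi\rvert^{-\gamma}d\xi$ |
| spatial case | $u(t,z\mathbf 1)$ | $\dfrac{\alpha-\beta}{2}$ | $\alpha-\beta$ | $\kappa\displaystyle\int_{\mathbb R^d}\big(1-\cos(\xi\cdot\mathbf 1)\big)\lvert\xi\rvert^{-\alpha-\gamma}d\xi$ |

In the temporal case $x$ is fixed, $A_1\ge0$, and $0<H<\frac12$. In the spatial case $t>0$ is fixed, $\mathbf 1=(1,\dots,1)$, and $0<H<1$. Define

$$
X_i=\frac{\theta^{H/b}}{a\,\delta^{H}}\big(Y(z_i)-Y(z_{i-1})\big),\qquad R_{ij}=\mathbf EX_iX_j,\qquad 1\le i,j\le n. \tag{3}
$$

We compare $R$ with the function

$$\rho(v)=\tfrac12\big(|v+1|^{2H}+|v-1|^{2H}-2|v|^{2H}\big),\qquad v\in\mathbb R .$$

Taylor's formula gives $|\rho(v)|\le C|v|^{2H-2}$ for $|v|\ge2$, and by continuity this extends to $|v|\ge1$. If $H\le\frac12$, then $|\rho|\le1$. If $H=\frac12$, then $\rho(v)=0$ for $|v|\ge1$. Hence

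$$
\sum_{v\in\mathbb Z,\ |v|<n}|\rho(v)|\le C\Lambda_n,\qquad\text{where }\Lambda_n:=\max(1,n^{2H-1}). \tag{4}
$$

The next lemma is all that we need from the equation.

**Lemma 1.** *There are numbers $0\le\varepsilon_j\le C$, possibly depending on $n$, such that*

$$
|R_{ij}-\rho(i-j)|\le\varepsilon_j\quad\text{for all } i,j,\qquad\qquad\sum_{j=1}^n\varepsilon_j\le C\Lambda_n. \tag{5}
$$

*Consequently,*

$$
R_{ii}\le C,\qquad \|R\|\le\max_i\sum_j|R_{ij}|\le C\Lambda_n. \tag{6}
$$

*Proof.* In the temporal case, rescaling $\xi$ shows that the inner integral in (2) equals $(\theta(t+t'-2r))^{-\beta/\alpha}\int e^{-|\xi|^\alpha}|\xi|^{-\gamma}d\xi$. Since $\beta/\alpha=1-2H=2H/b$, integration in $r$ gives

$$\mathbf EY(z)Y(w)=\tfrac12a^2\theta^{-2H/b}\big((z+w)^{2H}-|z-w|^{2H}\big).$$

Taking increments in both variables, we get

$$
R_{ij}=\rho(i-j)+\rho\big(i+j-1+2A_1/\delta\big). \tag{7}
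$$

The last argument is at least $j$, so we may take $\varepsilon_j=Cj^{2H-2}$. This is summable because $H<\frac12$.

In the spatial case $2H/b=1$ and $\alpha+\gamma=d+2H$. By (2), $\mathbf E(Y(w+z)-Y(w))^2$ equals

$$
\frac\kappa\theta\int_{\mathbb R^d}\big(1-\cos(z\,\xi\cdot\mathbf 1)\big)\frac{1-e^{-2\theta t|\xi|^\alpha}}{|\xi|^{d+2H}}\,d\xi=\frac{a^2|z|^{2H}-\psi(z)}{\theta},
$$

where

$$\psi(z)=\kappa\int_{\mathbb R^d}\big(1-\cos(z\,\xi\cdot\mathbf 1)\big)\frac{e^{-2\theta t|\xi|^\alpha}}{|\xi|^{d+2H}}\,d\xi .$$

The function $\psi''$ is bounded, since $|\xi|^{2-d-2H}e^{-2\theta t|\xi|^\alpha}$ is integrable. By polarization, with $k=i-j$,

$$
R_{ij}=\rho(k)-\frac{\psi(k\delta+\delta)+\psi(k\delta-\delta)-2\psi(k\delta)}{2a^2\delta^{2H}}. \tag{8}
$$

So we may take $\varepsilon_j=Cn^{2H-2}$.

In both cases, (6) follows from (4) and (5). ∎

## 3 Variations of the solution

### 3.1 Two Gaussian tools

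For a centered Gaussian vector $U$ and $s\in[-1,1]$, write $U^s=sU+\sqrt{1-s^2}\,U'$, where $U'$ is an independent copy of $U$. The following identity is classical (see [2, 6]); we include its proof.

**Lemma 2.** *Let $U$ have covariance matrix $\Sigma$, and let $\Phi,\Psi$ be $C^1$ functions with polynomially bounded gradients. For $0\le r\le1$,*

$$
\operatorname{Cov}\big(\Phi(U),\Psi(U^r)\big)=\int_0^r\mathbf E\big\langle\Sigma\nabla\Phi(U),\nabla\Psi(U^s)\big\rangle\,ds. \tag{9}
$$

*In particular, we have the Poincaré inequality*

$$
\operatorname{Var}\Phi(U)\le\|\Sigma\|\;\mathbf E|\nabla\Phi(U)|^2. \tag{10}
$$

*Proof.* Let $0\le s<1$ and $V=\sqrt{1-s^2}\,U-sU'$. Then $V$ and $U^s$ are independent, and both have the law of $U$. Moreover, $U=sU^s+\sqrt{1-s^2}\,V$ and $\frac{d}{ds}U^s=V/\sqrt{1-s^2}$. Gaussian integration by parts in $V$ gives

$$
\frac d{ds}\mathbf E\,\Phi(U)\Psi(U^s)=\frac{\mathbf E\big[\Phi(sU^s+\sqrt{1-s^2}\,V)\,\langle V,\nabla\Psi(U^s)\rangle\big]}{\sqrt{1-s^2}}=\mathbf E\big\langle\Sigma\nabla\Phi(U),\nabla\Psi(U^s)\big\rangle .
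$$

Integrating in $s$ proves (9). For (10), take $r=1$ and $\Psi=\Phi$, and use the Cauchy–Schwarz inequality. ∎

The second tool is Stein's lemma [12, Proposition 3.5.1], rescaled to variance $\sigma^2>0$. For every 1-Lipschitz $h:\mathbb R\to\mathbb R$ there is $\varphi\in C^1(\mathbb R)$ such that, for all $y\in\mathbb R$,

$$
h(y)-\mathbf Eh(\sigma Z)=\sigma^2\varphi'(y)-y\varphi(y),\qquad |\varphi'(y)|\le1/\sigma. \tag{11}
$$

### 3.2 The exact variation

Put

$$q=\frac1H>1,\qquad \mu_q=\mathbf E|Z|^q,\qquad f(y)=\frac{|y|^q}{\mu_q},\qquad M_n=\frac1n\sum_{i=1}^nf(X_i).$$

By (6), each positive moment of $|X_i|$ is bounded uniformly in $i$ and $n$.

**Proposition 1.** *We have $|\mathbf EM_n-1|+\operatorname{Var}M_n\le C\Lambda_n/n$. In particular, $M_n\to1$ in $L^2(\Omega)$.*

*Proof.* On bounded subsets of $[0,\infty)$ we have $|y^{q/2}-1|\le C|y-1|$. Thus $|\mathbf Ef(X_i)-1|=|R_{ii}^{q/2}-1|\le C\varepsilon_i$, and (5) gives the bound on the mean. Since $f\in C^1$, inequalities (10) and (6) give

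$$\operatorname{Var}M_n\le\frac{\|R\|}{n^2}\sum_i\mathbf Ef'(X_i)^2\le \frac{C\Lambda_n}{n}.$$

Finally, $\Lambda_n/n\to0$ because $H<1$. ∎

### 3.3 The central limit theorem and its rate

For the rest of this section we assume $H\le\frac12$. Then $q\ge2$, $f\in C^2$ and $\Lambda_n=1$. Define

$$
K(r)=\operatorname{Cov}\big(f(Z),f(Z^r)\big)\quad(|r|\le1),\qquad\qquad\sigma^2=\sum_{v\in\mathbb Z}K(\rho(v)). \tag{12}
$$

**Proposition 2.** *We have $0<\sigma^2<\infty$, and $F_n=\sqrt n\,(M_n-\mathbf EM_n)$ satisfies*

$$d_W(F_n,\sigma Z)\le\frac C{\sqrt n},\qquad \|F_n\|_4\le C .$$

*Proof. Step 1: the variance.* Since $f$ is even, $K$ is even and $\mathbf Ef'(Z)=0$. Applying (9) first to $f$ and then to $f'$, we obtain

$$K(r)=\int_0^r\!\!\int_0^s\mathbf Ef''(Z)f''(Z^w)\,dw\,ds,\qquad 0\le r\le1 .$$

The integrand lies between $0$ and $\mathbf Ef''(Z)^2$. Hence, for $r,r'\in[-1,1]$,

$$
0\le K(r)\le Cr^2,\qquad |K(r)-K(r')|\le C|r^2-r'^2|. \tag{13}
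$$

In particular, $0<K(1)\le\sigma^2<\infty$.

Fix $i,j$, and write $P=R_{ii}R_{jj}$ and $\rho=\rho(i-j)$. By Lemma 1, $P\le C$ and $|P-1|\le C(\varepsilon_i+\varepsilon_j)$. By homogeneity, $\operatorname{Cov}(f(X_i),f(X_j))=P^{q/2}K(R_{ij}/\sqrt P)$, read as $0$ if $P=0$. Using (13) and $q\ge2$, we get

$$
\begin{aligned}
\big|\operatorname{Cov}(f(X_i),f(X_j))-K(\rho)\big|
&\le C|R_{ij}^2-P\rho^2|+C|P^{q/2}-1|\,\rho^2\\
&\le C|R_{ij}^2-\rho^2|+C|P-1|\,\rho^2\\
&\le C(\varepsilon_i+\varepsilon_j)\big(|R_{ij}|+|\rho(i-j)|\big).
\end{aligned}
$$

By (4)–(6), the sum of the last expression over all $i,j$ is at most $C$. Also, $\frac1n\sum_{i,j}K(\rho(i-j))=\sum_v(1-|v|/n)_+K(\rho(v))$. Therefore

$$
|\mathbf EF_n^2-\sigma^2|\le\frac Cn+\frac Cn\sum_{v\in\mathbb Z}|v|\rho(v)^2\le\frac Cn, \tag{14}
$$

where the series converges because $v\rho(v)$ is bounded and $\rho$ is summable.

*Step 2: the normal approximation.* Set

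$$T_s=\frac1n\sum_{i,j}R_{ij}f'(X_i)f'(X^s_j),\qquad T=\int_0^1T_s\,ds .$$

Let $\varphi\in C^1(\mathbb R)$ have a polynomially bounded derivative. Apply (9) with $r=1$ to $\varphi(F_n)$ and $F_n$, viewed as functions of $X$. This gives

$$
\mathbf E[F_n\varphi(F_n)]=\mathbf E[\varphi'(F_n)\,T]. \tag{15}
$$

The choice $\varphi(y)=y$ shows that $\mathbf ET=\mathbf EF_n^2$.

Now $T_s$ is a $C^1$ function of the Gaussian vector $(X,X^s)\in\mathbb R^{2n}$. The covariance matrix of this vector is $\left(\begin{smallmatrix}R&sR\\ sR&R\end{smallmatrix}\right)$, whose norm is at most $2\|R\|\le C$. The $2n$ partial derivatives of $T_s$ are

$$\frac1nf''(X_i)\sum_jR_{ij}f'(X_j^s)\qquad\text{and}\qquad\frac1nf''(X^s_j)\sum_iR_{ij}f'(X_i).$$

By the triangle inequality, the Cauchy–Schwarz inequality and (6), each has $L^2$ norm at most $C/n$. So (10) gives $\operatorname{Var}T_s\le C/n$, and $\operatorname{Var}T\le\int_0^1\operatorname{Var}T_s\,ds\le C/n$. Together with (14), this yields

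$$\|T-\sigma^2\|_2\le C/\sqrt n .$$

For $h$ and $\varphi$ as in (11), identity (15) now gives

$$|\mathbf Eh(F_n)-\mathbf Eh(\sigma Z)|=\big|\mathbf E[\varphi'(F_n)(\sigma^2-T)]\big|\le C/\sqrt n .$$

Finally, $\varphi(y)=y^3$ in (15) gives $\|F_n\|_4^4=3\,\mathbf E[F_n^2T]\le3\|F_n\|_4^2\|T\|_2$. Hence $\|F_n\|_4^2\le3\|T\|_2\le C$. ∎

### 3.4 Negative moments

**Lemma 3.** *For every $m>0$, we have $\mathbf EM_n^{-m}\le C$ for all large $n$.*

*Proof.* Let $\lambda_1,\dots,\lambda_n\ge0$ be the eigenvalues of $R$, let $\tau$ be its trace, and put $w_k=\lambda_k/\tau$. By Lemma 1, $\tau\ge n-C$ and $\lambda_k\le C$. So for large $n$ we have $\tau\ge n/2$ and $2mq\,w_k\le1$ for all $k$.

Since $q\ge2$, Jensen's inequality gives $\mu_qM_n\ge(|X|^2/n)^{q/2}$. With independent standard normal variables $Z_k$, the variable $|X|^2$ has the law of $\tau\sum_kw_kZ_k^2$. By the weighted arithmetic–geometric mean inequality, this is at least $\tau\prod_k|Z_k|^{2w_k}$. Therefore

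$$
\mathbf EM_n^{-m}\le C\prod_k\mathbf E|Z|^{-mqw_k}\le C\prod_k\big(\mathbf E|Z|^{-1/2}\big)^{2mqw_k}=C\big(\mathbf E|Z|^{-1/2}\big)^{2mq}<\infty .
$$

The second inequality is Jensen's, for the concave function $y\mapsto y^{2mqw_k}$. ∎

## 4 Estimators for the drift parameter

In both the temporal and the spatial case, define

$$
\widehat\theta_n=\left(\frac{1}{a^q\mu_q(A_2-A_1)}\sum_{i=1}^n|Y(z_i)-Y(z_{i-1})|^q\right)^{-b}. \tag{16}
$$

**Theorem.** *Let $\alpha\in(1,2]$, $0\le\gamma<d$ and $d<\alpha+\gamma$. Then $\widehat\theta_n\to\theta$ in probability. If moreover $H\le\frac12$, then with $\sigma^2$ from (12) and for all large $n$,*

$$
d_W\Big(\sqrt n\,\big(\widehat\theta_n^{\,-1/b}-\theta^{-1/b}\big),\ N\big(0,\theta^{-2/b}\sigma^2\big)\Big)\le\frac C{\sqrt n}, \tag{17}
$$

$$
d_W\Big(\sqrt n\,\big(\widehat\theta_n-\theta\big),\ N\big(0,b^2\theta^2\sigma^2\big)\Big)\le\frac C{\sqrt n}. \tag{18}
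$$

*In particular, both sequences converge in distribution to the indicated normal laws.*

*Proof.* By (3) and $qH=1$,

$$\widehat\theta_n=\theta M_n^{-b}.$$

Consistency thus follows from Proposition 1.

Let $H\le\frac12$ and $p\in\{1,-b\}$. Taylor's formula gives

$$|y^p-1-p(y-1)|\le C(y-1)^2(1+y^{p-2}),\qquad y>0 .$$

By Propositions 1 and 2, $|\mathbf EM_n-1|\le C/n$ and $\|M_n-1\|_4\le C/\sqrt n$. The Cauchy–Schwarz inequality and Lemma 3 then give, for large $n$,

$$
\mathbf E\big|\sqrt n\,(M_n^p-1)-pF_n\big|\le C\sqrt n\,\Big(|\mathbf EM_n-1|+\|M_n-1\|_4^2\,\big\|1+M_n^{p-2}\big\|_2\Big)\le\frac C{\sqrt n}.
$$

By Proposition 2, it follows that $d_W\big(\sqrt n\,(M_n^p-1),\,p\sigma Z\big)\le C/\sqrt n$. Taking $p=1$ and multiplying by $\theta^{-1/b}$ gives (17). Taking $p=-b$ and multiplying by $\theta$ gives (18). ∎

**Remark 1 (the four estimators).** The constants of [11] are computed with $\kappa=(2\pi)^{-d}$. In the notation of that paper, our $a^q$ is then $(2c_{1,\alpha,\gamma})^{q/2}=c_{2,\alpha,\gamma}^q\,2^{\beta/(\alpha-\beta)}$ in time, and $m_{\alpha,\gamma}^q\sqrt d$ in space. So (16) gives $\widehat\theta_{n,1}$ and $\widehat\theta_{n,2}$ for the white noise, and $\widehat\theta_{n,3}$ and $\widehat\theta_{n,4}$ for the Riesz noise.

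The Theorem therefore covers Propositions 4, 5, 7, 8, 12, 13, 15 and 16 of [11], with the corrections listed in Remark 2. The normal limits are derived there when $q$ is an even integer, which implies $H\le\frac12$. Our condition $H\le\frac12$ always holds for the first three estimators. For the fourth it reads $\alpha+\gamma-d\le1$.

**Remark 2 (the constants).** Three constants printed in [11] have to be amended.

- When $q$ is not an even integer, $\mu_q$ must be the absolute moment $\mathbf E|Z|^q$.
- In place of $\mu_q^2\sigma^2$, the paper [11] has $q!\sum_v\rho(v)^q$. The two agree for $q=2$. For even $q\ge4$, however, $q!\,r^q$ is only the leading term of the polynomial $\mu_q^2K(r)$. For example, $\mu_4^2K(r)=72r^2+24r^4$. For $\alpha=2$ and white noise, the value (12) agrees with [1, Theorem 1].
- For $\widehat\theta_{n,4}$, the delta method is applied in [11] with the exponent that belongs to $\widehat\theta_{n,3}$. By (18), the limiting variance is $(\alpha+\gamma-d)^2\theta^2\sigma^2$.

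**Remark 3 (the condition $H\le\frac12$ is necessary).** In the spatial case, (8) gives $R_{ii}=1-a^{-2}\delta^{-2H}\psi(\delta)$. Since $\psi(0)=\psi'(0)=0$ and $\psi''(0)>0$, there is $c>0$ such that $1-\mathbf EM_n\ge c\,n^{2H-2}$ for large $n$. By convexity, $\mathbf EM_n^{-b}-1\ge b(1-\mathbf EM_n)$.

The test function $h(y)=y$ then shows that both sequences in the Theorem stay at Wasserstein distance at least a constant times $n^{2H-3/2}$ from every centered law. So the rate $n^{-1/2}$ fails whenever $H>\frac12$.

## 5 Conclusion

The consistency, the asymptotic normality and the rate $n^{-1/2}$ of the four estimators all follow from the covariance bound (5). No representation of the solution by a fractional Brownian motion is needed, nor any chaos expansion, and the argument covers exactly the range of parameters in which this rate holds. Sections 3 and 4 use the equation only through Lemma 1. They therefore apply unchanged to any centered Gaussian model whose increments, normalized as in (3), satisfy (5).
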